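\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{backgroundtheorem}{Klingenberg's Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\RE}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SLg}{\mathrm{SL}_2(\mathbb{R})}
\newcommand{\sla}{\mathfrak{sl}_2(\mathbb{R})}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
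\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tmax}{t_{\mathrm{Max}}}

\title[The Injectivity Radius of Semisimple Lie Groups]{A Sharp Bound for the Injectivity Radius of Semisimple Lie Groups with Cartan Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a connected real semisimple Lie group $G$ with the left-invariant metric defined by a Cartan involution, scaled so that the longest roots have length two. Let $\ell$ be the length of the shortest closed one-parameter subgroup tangent to the fixed algebra of the involution. We prove that the injectivity radius of $G$ is at least $\min\{\ell/2,\pi\sqrt{14}/4\}$, where the second number is the injectivity radius of $\SLg$. Equality holds for every linear group whose Lie algebra contains a long-root copy of $\sla$. For complex simple groups, we show that the injectivity radius is $\min\{\ell/2,\rho\}$, with a second universal constant $\rho\approx3.517$. The lower bound and its equality case extend, with an explicit constant, to the metrics in which the compact directions carry a weight $c$, provided that $c\le1$ or $\ell\geq 2\pi$. The proofs combine an operator inequality from the compact real form with an isoperimetric inequality for the polar decomposition.
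\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

The subject of this paper is the Riemannian exponential map of a semisimple Lie group, equipped with the left-invariant metric defined by a Cartan involution. In dimension three this map is well understood. Podobryaev and Sachkov \cite{PS} found the cut locus of the axisymmetric metrics on $\SLg$ and $\mathrm{PSL}_2(\R)$, and the injectivity radius of the latter group. Lau and Bravo-Doddoli \cite{LB} minimized the first Maxwell time of the metric $\frac12\Tr(\xi\eta^\T)$ on $\SLg$ and obtained the injectivity radius $\pi\sqrt{14}/4$. This is slightly less than $\pi$, the value suggested by the rotation subgroup.

We show that the same number governs semisimple groups of every rank. For the real forms of simply connected complex groups, $\pi\sqrt{14}/4$ is always a lower bound. It is the exact value for the noncompact simple ones, apart from five families and the complex groups. The complex groups have a universal constant of their own, which we determine; see Theorem \ref{thm:main} and Corollary \ref{cor:list}.

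In higher dimensions, the geodesics of these metrics have long been known explicitly \cite{Gordon,Mielke,HI,ALRV,MN}, and the difficulty is to decide how long they minimize. Adeboye, Wang, and Wei \cite{AWW} bounded the sectional curvature from above, which gives a lower bound for conjugate times. Le Brigant, Lichtenfelz, and Preston \cite{LLP} gave criteria for conjugate points of general left-invariant metrics. Exact injectivity radii are known for compact symmetric spaces \cite{Yang} and for a range of metrics on Stiefel manifolds \cite{SMAZ}. Our description of the shortest loops is a noncompact counterpart of Helgason's description of the shortest closed geodesics of a simply connected compact symmetric space by the highest root \cite{Helgason}.

We now fix the notation and state the results.

Let $G$ be a connected Lie group with semisimple Lie algebra $\fg$. Let $\sigma$ be a Cartan involution, $\fg=\fk\oplus\fp$ its eigenspace decomposition, and $K$ the connected subgroup with Lie algebra $\fk$. Let $Q$ be an invariant form on $\fg$ that is a positive multiple of the Killing form on each simple ideal. We scale $Q$ so that \emph{the longest roots of $\fg_\CC$ have length $2$}, and we set
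$$\langle\xi,\eta\rangle\coloneqq-Q(\xi,\sigma\eta),\qquad |\xi|^2\coloneqq\langle\xi,\xi\rangle.$$
On $\mathfrak{sl}_n(\R)$, $\mathfrak{sp}_{2n}(\R)$, and $\mathfrak{su}(m,n)$, this inner product is $\frac12\RE\Tr(\xi\eta^*)$. On $\mathfrak{sl}_n(\CC)$, regarded as a real Lie algebra, it is $\RE\Tr(\xi\eta^*)$. For $c>0$, the \textbf{Cartan metric of weight $c$} is the left-invariant metric given by
$$\|P+W\|^2\coloneqq|P|^2+c|W|^2,\qquad P\in\fp,\quad W\in\fk.$$
The metric of \cite{LB} has $c=1$. We write $\Exp\colon\fg\to G$ for the Riemannian exponential map at the identity $\Id$, and $e^\xi$ for the Lie exponential.

Three constants appear in our results. The first depends on the global form of the group:
$$\ell\coloneqq\inf\{|W|\colon W\in\fk,\ W\neq0,\ e^W=\Id\}\in(0,\infty].$$
The second depends only on the weight. With $c_*\coloneqq(5+3\sqrt{17})/16\approx1.086$, let
\begin{equation}\label{eq:R}
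R(c)\coloneqq\begin{cases}
\pi\sqrt c&\text{if }0<c\le\frac12,\\[1mm]
\dfrac\pi2\sqrt{\dfrac{8c-1}{c+1}}&\text{if }\frac12\le c\le c_*,\\[3mm]
\pi/\sqrt c&\text{if }c\ge c_*.
\end{cases}
\end{equation}
In particular, $R(1)=\pi\sqrt{14}/4$. The third is
\begin{equation}\label{eq:rho}
\rho\coloneqq\min\Big\{\sqrt{\tfrac12(a^2+b^2)}\colon\pi\le a\le2\pi,\ b\ge0,\ E(a,b)\ge1\Big\},
\end{equation}
where $E(a,b)\coloneqq\cos a\cosh b-\frac ba\sin a\sinh b$. Numerically, $\rho\approx3.517$.

A Lie algebra homomorphism $\iota\colon\sla\to\fg$ is a \textbf{standard embedding} if
$$\iota(-\eta^\T)=\sigma\iota(\eta)\quad\text{and}\quad Q(\iota\eta,\iota\eta)=\tfrac12\Tr(\eta^2)\qquad\text{for all }\eta\in\sla.$$
Its image is a long-root copy of $\sla$. As in \cite{LB}, we use the matrices
$$\xi_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\xi_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\xi_3=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

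The first obstruction to minimality is measured by the \textbf{conjugate radius}
$$\con(G)\coloneqq\inf\{\|\xi\|\colon d\Exp|_\xi\text{ is singular}\}.$$

\begin{Theorem}\label{thm:con}
For every $G$ and every $c>0$, we have $\con(G)\ge R(c)$. The inequality is strict if $\frac12<c<c_*$. Furthermore, if $\fg$ is a complex simple Lie algebra and $c=1$, then $\con(G)=\rho$.
\end{Theorem}

For $c=1$ there is also an estimate that depends on the direction. Let $\Tmax(\omega)$ be the first Maxwell time of the unit-speed geodesics of $\SLg$ whose initial velocity has skew-symmetric part $\omega\xi_3$; see \cite[Theorem 1.2]{LB}.

\begin{Prop}\label{prp:time}
Let $c=1$, let $\xi=P+W$ be a unit vector in $\fg$, and put $\omega=|W|$. The first conjugate time along $\Exp(t\xi)$ is at least $\Tmax\big(\min\{\omega,3/\sqrt{14}\}\big)$.
\end{Prop}

The second obstruction comes from \textbf{geodesic loops}, that is, from the vectors $\xi\ne0$ with $\Exp(\xi)=\Id$. The shortest loops with $\xi\in\fk$ have length $\sqrt c\,\ell$. The next theorem treats all the others.

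\begin{Theorem}\label{thm:loop}
Suppose that $c\le1$ or $\ell\ge2\pi$. If $\Exp(\xi)=\Id$ and $\xi\notin\fk$, then $\|\xi\|\ge2R(c)$. If $\frac12<c\le1$ and equality holds, then there is a standard embedding $\iota$ such that
\begin{equation}\label{eq:short}
\xi=\iota\Big(\pi\sqrt{9\lambda^2-1}\,\xi_1+3\pi(1-\lambda)\xi_3\Big),\qquad\lambda\coloneqq\frac c{1+c}.
\end{equation}
\end{Theorem}

The \textbf{injectivity radius} $\inj(G)$ is the distance from $\Id$ to its cut locus. We call $G$ \textbf{linear} if it has a faithful finite-dimensional representation. Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $G$ be a connected semisimple Lie group with the Cartan metric of weight $c$.
\begin{enumerate}
\item Suppose that $c\le1$ or $\ell\ge2\pi$. Then
$$\inj(G)\ge\min\Big\{\frac{\sqrt c\,\ell}2,\ R(c)\Big\}.$$
Equality holds if $\sqrt c\,\ell\le2R(c)$. It also holds if $G$ is linear and $\fg$ admits a standard embedding.
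\item Suppose that $\fg$ is a complex simple Lie algebra and $c=1$. Then
$$\inj(G)=\min\Big\{\frac\ell2,\ \rho\Big\}.$$
\end{enumerate}
\end{Theorem}

We call $G$ \textbf{algebraically simply connected} if it is the connected subgroup with Lie algebra $\fg$ of the simply connected complex group with Lie algebra $\fg_\CC$.

\begin{Cor}\label{cor:list}
Let $G$ be algebraically simply connected. Then $\inj(G)\ge R(c)$ for every $c>0$. Equality holds for every $c>0$ if $\fg$ is noncompact, $\fg_\CC$ is simple, and $\fg$ is not isomorphic to one of
\begin{equation}\label{eq:five}
\mathfrak{so}(n,1)\ (n\ge4),\quad\mathfrak{sp}(m,n),\quad\mathfrak{su}^*(2n),\quad\mathfrak f_{4(-20)},\quad\mathfrak e_{6(-26)}.
\end{equation}
If $\fg$ is complex simple and $c=1$, then $\inj(G)=\rho$.
\end{Cor}

Thus $R(c)$ is the injectivity radius of $\mathrm{SU}(m,n)$, $\mathrm{Sp}_{2n}(\R)$, and $\mathrm{SL}_n(\R)$, and of the algebraically simply connected groups of ten of the twelve noncompact exceptional real forms. Likewise, $\rho$ is the injectivity radius of $\mathrm{SL}_n(\CC)$ with the Frobenius metric for all $n\ge2$. We can also locate the cut points nearest to the identity.

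\begin{Cor}\label{cor:near}
Let $G$ be algebraically simply connected and $c=1$. The cut points of $\Id$ at distance $\pi\sqrt{14}/4$ are exactly the images of the matrix
$$-\begin{bmatrix}2&1\\1&1\end{bmatrix}$$
under the homomorphisms $\SLg\to G$ that integrate standard embeddings. Each is reached by exactly two minimizing geodesics and is conjugate along neither. If $\fg$ admits no standard embedding, then $\inj(G)>\pi\sqrt{14}/4$.
\end{Cor}

The last assertion applies to the families \eqref{eq:five}. We do not determine the exact value for their algebraically simply connected groups.

The argument has four steps:
\begin{enumerate}
\item Bound the rotation produced by a horizontal curve of given length.
\item Reduce the conjugate point condition to the degeneracy of a quadratic form on $\fk$.
\item Estimate this form by means of the compact real form of $\fg_\CC$. For $c=1$, the resulting scalar equation is the Maxwell equation of $\SLg$.
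\item Combine the first step with an integrality property of loops, and apply Klingenberg's lemma.
\end{enumerate}

Section \ref{sec:loc} contains the first three steps and the proofs of Theorem \ref{thm:con} and Proposition \ref{prp:time}. Section \ref{sec:glo} is devoted to loops and proves Theorem \ref{thm:loop}. In Section \ref{sec:top}, we take the global form of the group into account and deduce Theorem \ref{thm:main} and its corollaries.

\section{Local Study}\label{sec:loc}

This section concerns conjugate points. Subsection \ref{subsec:group} collects the facts about roots and geodesics that we need. Subsection \ref{subsec:iso} proves an isoperimetric inequality, which is used again in Section \ref{sec:glo}. In Subsection \ref{subsec:con} we bound the conjugate radius of an arbitrary group, and in Subsection \ref{subsec:cx} we compute it for the complex groups.

\subsection{The Group and Its Geodesics}\label{subsec:group}

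We refer to \cite{Knapp} for the structure theory. The polar map $\fp\times K\to G$, $(Y,k)\mapsto e^Yk$, is a diffeomorphism. We extend $\langle\cdot,\cdot\rangle$ to a Hermitian product on $\fg_\CC$ and write $\|\cdot\|_{\mathrm{op}}$ for the operator norm. Lengths in $K$ are always measured with $|\cdot|$, without the weight $c$.

The subalgebra $\fu\coloneqq\fk\oplus i\fp$ is a compact real form of $\fg_\CC$. Its elements act on $\fg_\CC$ by skew-Hermitian operators.

\begin{lemma}\label{lem:root}
For $\eta\in\fu$, and hence also for $\eta\in\fp$, we have
\begin{equation}\label{eq:ad}
\|\ad\eta\|_{\mathrm{op}}\le2|\eta|.
\end{equation}
If equality holds for some nonzero $\eta\in\fu$, then $\eta$ is proportional to the coroot of a root of length $2$. In this case the eigenvalues $\pm2i|\eta|$ of $\ad\eta$ are simple, and the remaining ones belong to $\{0,\pm i|\eta|\}$.
\end{lemma}

\begin{proof}
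Choose a maximal abelian subalgebra of $\fu$ containing $\eta$. The nonzero eigenvalues of $\ad\eta$ are values of roots, so \eqref{eq:ad} is the Cauchy--Schwarz inequality. Equality forces $\eta$ to be proportional to the coroot of a root $\alpha$ of length $2$. For every root $\beta\ne\pm\alpha$, the integer $2(\beta,\alpha)/(\alpha,\alpha)$ has absolute value less than $2$. Since root spaces are one-dimensional, the last assertion follows.
\end{proof}

\begin{lemma}\label{lem:std}
The algebra $\fg$ admits a standard embedding if and only if equality holds in \eqref{eq:ad} for some nonzero $\eta\in\fp$.
\end{lemma}

\begin{proof}
If $\iota$ is standard, take $\eta=\iota(\xi_1)$. Conversely, let $\eta\in\fp$ be a unit vector for which equality holds. After changing its sign if necessary, choose $v\in\fg$ with $[\eta,v]=2v$ and $|v|^2=\frac12$. The vector $\eta'=[v,-\sigma v]$ lies in $\fp$, and the invariance of $Q$ gives
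$$\langle\eta',Y\rangle=\langle[Y,v],v\rangle\qquad\text{for all }Y\in\fp.$$
Thus $|\eta'|\le1$ and $\langle\eta',\eta\rangle=1$, so $\eta'=\eta$. The $\mathfrak{sl}_2$-triple $(\eta,v,-\sigma v)$ defines a standard embedding.
\end{proof}

For the rest of the paper, $\lambda=c/(1+c)$. To a vector $\xi=P+W$ we attach
\begin{gather*}
Z\coloneqq cW,\qquad X\coloneqq(1+c)W=Z/\lambda,\qquad A\coloneqq P-Z,\\
p\coloneqq|P|,\qquad z\coloneqq|Z|,\qquad L\coloneqq\|\xi\|=\sqrt{p^2+z^2/c}.
\end{gather*}
The following formula is known; see \cite{HI} and, for matrix groups, \cite{Mielke,MN}.

\begin{lemma}\label{lem:geo}
For all $t\in\R$, we have $\Exp(t\xi)=e^{tA}e^{tX}$.
\end{lemma}

\begin{proof}
The curve $\gamma(t)=e^{tA}e^{tX}$ has left-trivialized velocity $u=\Ad(e^{-tX})P+W$, so $u(0)=\xi$. Identify $\fg^*$ with $\fg$ through $Q$. The momentum of $\gamma$ is then $u_\fp-cu_\fk=\Ad(\gamma^{-1})A$. This is the integrated form of the Euler--Poincar\'e equation.
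\end{proof}

We shall use the following consequences of \eqref{eq:R}:
\begin{equation}\label{eq:Rfacts}
R(c)\le\pi\sqrt c,\qquad R(c)\le\frac\pi{\sqrt c},\qquad 4R(c)^2\le(9\lambda-1)\pi^2\ \text{ if }c\ge\tfrac12.
\end{equation}
For $\frac12<c<c_*$, the first two inequalities are strict and the third is an equality. To check this, note that $9\lambda-1=\frac{8c-1}{c+1}=4c-\frac{(2c-1)^2}{c+1}$, and that $c_*$ is the positive solution of $\frac{8c-1}{c+1}=\frac4c$.

\subsection{An Isoperimetric Inequality}\label{subsec:iso}

A curve $\eta$ in $G$ is \textbf{horizontal} if $\eta^{-1}\dot\eta\in\fp$. Comparing the length of such a curve with its holonomy is the isoholonomic problem of Montgomery \cite{Montgomery}; see \cite{Sonnerborn} for an inequality of this kind on Grassmannians. For $\SLg$, the next lemma amounts to the isoperimetric and Dido inequalities of the hyperbolic plane.

\begin{lemma}\label{lem:iso}
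Let $\eta(t)=e^{Y(t)}k(t)$, $t\in[0,1]$, be a smooth horizontal curve of constant speed $q$ with $\eta(0)=\Id$. Then the length of $k$ is at most $\sqrt{q^2+\pi^2/4}-\pi/2$. If $\eta(1)\in K$, then it is at most $\sqrt{q^2+\pi^2}-\pi$.
\end{lemma}

\begin{proof}
Put $v=\Ad(k)(\eta^{-1}\dot\eta)\in\fp$, so that $|v|=q$. Differentiating the polar decomposition gives
$$v=\frac{1-e^{-\ad Y}}{\ad Y}\dot Y+\dot kk^{-1}.$$
Separating the components in $\fp$ and $\fk$, we find
$$v=\frac{\sinh\ad Y}{\ad Y}\dot Y,\qquad\dot kk^{-1}=\tanh\Big(\frac{\ad Y}2\Big)v.$$
The function $r=|Y|$ is Lipschitz, and $\dot r=\langle v,Y\rangle/r$ wherever $r>0$. The operator $\tanh(\frac12\ad Y)$ annihilates $Y$, and its norm is at most $\tanh r$ by \eqref{eq:ad}. Hence $|\dot k|\le\tanh r\,\sqrt{q^2-\dot r^2}$ almost everywhere.

Let $r_*=\max r$ and $T=\tanh r_*$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cal}
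|\dot k|+|\dot r|\sqrt{T^2-\tanh^2r}\le Tq.
\end{equation}
Moreover,
$$\int_0^{r_*}\sqrt{T^2-\tanh^2r}\,dr=\int_0^T\frac{\sqrt{T^2-x^2}}{1-x^2}\,dx=\frac\pi2\Big(1-\sqrt{1-T^2}\Big).$$
The function $r$ traverses $[0,r_*]$ at least $m$ times, where $m=1$ in general and $m=2$ if $\eta(1)\in K$. Integrating \eqref{eq:cal}, we obtain
\[
\int_0^1|\dot k|\,dt\le Tq+\frac{m\pi}2\sqrt{1-T^2}-\frac{m\pi}2\le\sqrt{q^2+\frac{m^2\pi^2}4}-\frac{m\pi}2.\qedhere
\]
\end{proof}

The function $R(c)$ enters through the next elementary estimate.

\begin{lemma}\label{lem:num}
If $\kappa,q\ge0$ and $c\kappa^2+q^2\le R(c)^2$, then $\kappa+\sqrt{q^2+\pi^2/4}\le3\pi/2$. If the first inequality is strict, so is the second.
\end{lemma}

\begin{proof}
For $c\ge\frac12$, the Cauchy--Schwarz inequality and \eqref{eq:Rfacts} give
$$\Big(\kappa+\sqrt{q^2+\pi^2/4}\Big)^2\le\frac1\lambda\Big(c\kappa^2+q^2+\frac{\pi^2}4\Big)\le\frac{9\pi^2}4.$$
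For $c<\frac12$, we have $\frac12\kappa^2+q^2\le(c\kappa^2+q^2)/(2c)\le R(\frac12)^2$, and the previous case applies. Strictness is preserved in both arguments.
\end{proof}

In what follows, $h\cot h$ is regarded as a real analytic function of $h^2\in(-\infty,\pi^2)$, so $h$ may be zero or imaginary. This function is decreasing, because
\begin{equation}\label{eq:cot}
h\cot h=1+\sum_{n\ge1}\Big(2-\frac{2n^2\pi^2}{n^2\pi^2-h^2}\Big).
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $L\le R(c)$, and let $\theta\in(\pi\lambda,\pi)$ satisfy $\theta\le\sqrt c\,L$. Put $h^2=\theta^2/\lambda-L^2$. Then $\theta<2\pi\lambda$ and
\begin{equation}\label{eq:scalar}
\theta\cot(\theta/\lambda)\ge h\cot h.
\end{equation}
The inequality is strict if $L<R(c)$.
\end{lemma}

\begin{proof}
Set $\kappa=\theta/c$ and $q=\sqrt{L^2-\theta^2/c}$. Then $h^2=\theta^2-q^2<\pi^2$ and $\theta/\lambda=\kappa+\theta$. In $\SLg$, the curve
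$$\eta(t)=e^{t(q\xi_1-\theta\xi_3)}e^{t\theta\xi_3}=\Big(\cos(th)\Id+\frac{\sin(th)}h(q\xi_1-\theta\xi_3)\Big)e^{t\theta\xi_3}$$
is horizontal and has speed $q$. The orthogonal polar factor of a matrix $x_0\Id+x_1\xi_1+x_2\xi_2+x_3\xi_3\in\SLg$ is the rotation through the angle $\arg(x_0+ix_3)$.

For $0<t\le1$, the number $\cos(th)-i\theta\sin(th)/h$ lies in the open lower half-plane. Therefore, between $t=0$ and $t=1$, the polar factor of $\eta$ turns through the angle $\theta-\psi$, where $\psi\in(0,\pi)$ is defined by $\theta\cot\psi=h\cot h$. Lemmas \ref{lem:iso} and \ref{lem:num} give
$$\frac\theta\lambda-\psi\le\kappa+\sqrt{q^2+\frac{\pi^2}4}-\frac\pi2\le\pi.$$
Thus $0<\theta/\lambda-\pi\le\psi<\pi$, and the middle inequality is strict if $L<R(c)$. The lemma follows because the cotangent decreases on $(0,\pi)$.
\end{proof}

\begin{Remark}\label{rem:max}
Let $c=1$, $L=t$, and $\theta=\omega t$, so that $h=t\sqrt{2\omega^2-1}$. Then equality in \eqref{eq:scalar} is the Maxwell equation of \cite[Theorem 1.2]{LB}. The left-hand side of \eqref{eq:scalar} tends to $+\infty$ as $\theta\downarrow\pi/2$. Hence \eqref{eq:scalar} holds strictly whenever $\pi/(2\omega)<t<\Tmax(\omega)$.
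\end{Remark}

\subsection{Conjugate Points}\label{subsec:con}

Fix $\xi\in\fg$, and consider the Hermitian operators
$$D\coloneqq i\ad Z,\qquad B\coloneqq\ad P$$
on $\fg_\CC$. The operator $D$ preserves $\fk_\CC$ and $\fp_\CC$, while $B$ interchanges them. Let $\Theta$ be the restriction of $\frac12|D|$ to $\fk$. By Lemma \ref{lem:root}, its eigenvalues lie in $[0,z]$. We assume for now that
\begin{equation}\label{eq:standing}
\|D\|_{\mathrm{op}}<2\pi\qquad\text{and}\qquad\|\Theta\|_{\mathrm{op}}<2\pi\lambda.
\end{equation}

\subsubsection{Reduction to a Quadratic Form}

Since $\ad A=B+iD$, the spectrum of $\ad A$ lies in the strip $|\operatorname{Im}x|<2\pi$. With $s_n\coloneqq2\pi n$, the function
\begin{equation}\label{eq:Phi}
\Phi(x)\coloneqq\frac x2\coth\frac x2=1+\sum_{n\ge1}\Big(2-\frac{s_n}{s_n+ix}-\frac{s_n}{s_n-ix}\Big)
\end{equation}
is holomorphic on this strip. Define $\Phi_\fk\colon\fk\to\fk$ by $\Phi_\fk y\coloneqq(\Phi(\ad A)y)_\fk$. We have $s_n\pm i\ad A=s_n\mp D\pm iB$. The Schur complement formula for the decomposition $\fk_\CC\oplus\fp_\CC$ therefore gives
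\begin{equation}\label{eq:schur}
\Phi_\fk=1+\sum_{n\ge1}\Big(2-s_n(M_n^+)^{-1}-s_n(M_n^-)^{-1}\Big),
\end{equation}
where
$$M_n^\pm\coloneqq\big(s_n\mp D+B(s_n\mp D)^{-1}B\big)\big|_{\fk_\CC}.$$
The operators $M_n^\pm$ are positive definite. In particular, $\Phi_\fk$ is symmetric.

Decompose $\fk=V_-\oplus V_0\oplus V_+$, according to whether the eigenvalue of $\Theta$ is smaller than, equal to, or greater than $\pi\lambda$. On $V\coloneqq V_-\oplus V_+$, define the symmetric form
$$H(y,y')\coloneqq\big\langle\Theta\cot(\Theta/\lambda)y-\Phi_\fk y,\ y'\big\rangle.$$

\begin{lemma}\label{lem:form}
Assume \eqref{eq:standing}. If $H$ is positive definite on $V_+$, in particular if $V_+=0$, then $d\Exp|_\xi$ is invertible. On the other hand, if some nonzero $y\in V$ satisfies $\Phi_\fk y=\Theta\cot(\Theta/\lambda)y$, then $d\Exp|_\xi$ is singular.
\end{lemma}

\begin{proof}
Use $A$ as a linear coordinate on $\fg$, so that $X=-A_\fk/\lambda$. Put $f(x)=(1-e^{-x})/x$. By Lemma \ref{lem:geo}, a variation $\zeta$ of $A$ lies in the kernel of $d\Exp|_\xi$ exactly when
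\begin{equation}\label{eq:ker}
f(\ad A)\zeta=\lambda^{-1}f(-\ad X)\zeta_\fk.
\end{equation}
The operator $f(\ad A)$ is invertible. On $\fk$, the operator $f(-\ad X)$ has kernel $V_0$ and image $V$.

Suppose that $\zeta\ne0$ solves \eqref{eq:ker}, and let $y$ be the common value of the two sides. Then $y\in V$ and $y\ne0$. Since $1/f(\pm x)=\Phi(x)\pm x/2$ and $\lambda\Phi(\ad X)=\Theta\cot(\Theta/\lambda)$ on $V$, the two sides give, respectively,
\begin{equation}\label{eq:two}
\zeta_\fk=\Phi_\fk y-\tfrac12[Z,y],\qquad\zeta_\fk\in\Theta\cot(\Theta/\lambda)y-\tfrac12[Z,y]+V_0.
\end{equation}
Hence $H(y,\cdot)=0$.

We claim that $H$ is negative definite on $V_-$. Indeed, $M_n^\pm\ge s_n\mp D$, so \eqref{eq:schur} and \eqref{eq:cot} imply $\Phi_\fk\ge\Theta\cot\Theta$. Moreover, $\theta\cot(\theta/\lambda)<\theta\cot\theta$ for $0\le\theta<\pi\lambda$; at $\theta=0$ this reads $\lambda<1$. Now write $y=y_-+y_+$ with $y_\pm\in V_\pm$. Then
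$$0=H(y,y_+-y_-)=H(y_+,y_+)-H(y_-,y_-).$$
This is impossible if $H$ is positive definite on $V_+$.

For the second assertion, put $\zeta=f(\ad A)^{-1}y$. The first formula in \eqref{eq:two} and the hypothesis on $y$ show that $\zeta$ solves \eqref{eq:ker}.
\end{proof}

\subsubsection{Comparison with the Compact Form}

It remains to bound $\Phi_\fk$ from above. The operators $B$ and $D$ do not commute in general. The next lemma eliminates $B$ by applying \eqref{eq:ad} to a different element of $\fu$ for each term of the series.

\begin{lemma}\label{lem:compact}
Suppose that $z<\pi$, and put $\varepsilon_n\coloneqq p^2/(n^2\pi^2-z^2)$. Then, on $\fk_\CC$,
\begin{equation}\label{eq:M}
M_n^\pm\le(1+\varepsilon_n)(s_n\mp D).
\end{equation}
Consequently,
\begin{equation}\label{eq:S}
\Phi_\fk\le\Theta\cot\Theta+S(\Theta),\qquad S(\theta)\coloneqq\sum_{n\ge1}\frac{\varepsilon_n}{1+\varepsilon_n}\,\frac{2n^2\pi^2}{n^2\pi^2-\theta^2}.
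\end{equation}
If, in addition, $cL^2\le\pi^2$, then for $0\le\theta\le z$,
\begin{equation}\label{eq:h}
\theta\cot\theta+S(\theta)\le h\cot h,\qquad h^2=\theta^2/\lambda-L^2.
\end{equation}
This inequality is strict if $cL^2<\pi^2$ and $\theta<z$. For $\theta=z$ it is an equality, whatever the value of $L$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:M} is trivial if $P=0$. Otherwise, let $\tau=\varepsilon_n^{-1/2}$. The element $Z+i\tau P$ of $\fu$ has norm $n\pi$, and $i\ad(Z+i\tau P)=D-\tau B$. Lemma \ref{lem:root} gives
$$s_n\mp D\pm\tau B\ge0\qquad\text{on }\fk_\CC\oplus\fp_\CC.$$
The $\fp_\CC$-block of this operator is positive definite, so its Schur complement is nonnegative:
$$\tau^2B(s_n\mp D)^{-1}B\le s_n\mp D\qquad\text{on }\fk_\CC.$$
This is \eqref{eq:M}. Inversion reverses the order of positive definite operators, and
$$s_n(s_n-D)^{-1}+s_n(s_n+D)^{-1}=2n^2\pi^2(n^2\pi^2-\Theta^2)^{-1}\qquad\text{on }\fk_\CC.$$
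Thus \eqref{eq:S} follows from \eqref{eq:schur} and \eqref{eq:cot}.

Next, consider
$$\varepsilon_n(\theta)\coloneqq\frac{L^2-\theta^2/c}{n^2\pi^2-\theta^2},\qquad0\le\theta\le z,$$
so that $\varepsilon_n(z)=\varepsilon_n$. We have $(1+\varepsilon_n(\theta))(n^2\pi^2-\theta^2)=n^2\pi^2-h^2$. By \eqref{eq:cot}, replacing each $\varepsilon_n$ with $\varepsilon_n(\theta)$ turns the left-hand side of \eqref{eq:h} into $h\cot h$. Finally, $\varepsilon_n(\theta)$ is nonincreasing in $\theta$ if $cL^2\le\pi^2$, and strictly decreasing if $cL^2<\pi^2$.
\end{proof}

\begin{Prop}\label{prp:con}
The differential $d\Exp|_\xi$ is invertible if $L<R(c)$. It is also invertible if $L=R(c)$ and $\frac12<c<c_*$.
\end{Prop}

\begin{proof}
In both cases, \eqref{eq:Rfacts} gives $z^2\le cL^2<\pi^2$. If $z>\pi\lambda$, then Lemma \ref{lem:scalar} with $\theta=z$ shows that $z<2\pi\lambda$. Hence \eqref{eq:standing} holds. Let $y\in V_+$ be nonzero. Combining \eqref{eq:S}, \eqref{eq:h}, and \eqref{eq:scalar}, we obtain $H(y,y)\ge0$, with strict inequality if $L<R(c)$. By Lemma \ref{lem:form}, it remains to exclude $H(y,y)=0$ in the second case.

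\textbf{Case 1: $P=0$.} Here $\Phi_\fk=\Theta\cot\Theta$. Every eigenvalue $\theta$ of $\Theta$ on $V_+$ satisfies $\theta/c\le L/\sqrt c<\pi$. Thus $0<\theta/\lambda-\pi<\theta<\pi$, and $H(y,y)>0$.

\textbf{Case 2: $P\ne0$.} If $H(y,y)=0$, then each of the inequalities used above is an equality on $y$. The strictness of \eqref{eq:h} for $\theta<z$ forces $\Theta y=zy$, so $|[Z,y]|=2z|y|$. Equality in \eqref{eq:S} holds term by term, and so
$$\langle(M_n^+)^{-1}y,y\rangle=(1+\varepsilon_n)^{-1}\langle(s_n-D)^{-1}y,y\rangle\qquad\text{for all }n.$$
As $n\to\infty$, we have
$$(M_n^+)^{-1}=(s_n-D)^{-1}-s_n^{-3}B^2+O(s_n^{-4}),\qquad\varepsilon_n=4p^2s_n^{-2}+O(s_n^{-4}).$$
Comparing the terms of order $s_n^{-3}$ gives $|[P,y]|=2p|y|$. The skew-symmetric operator $\ad y$ preserves $\fk$ and $\fp$, and it therefore has norm $2|y|$ on each of them. Its eigenvalue $2i|y|$ is then not simple, which contradicts Lemma \ref{lem:root}.
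\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:time}]
Recall from \cite[Section 3.2]{LB} that $\Tmax$ decreases on $(0,3/\sqrt{14}]$ to the value $R(1)$. By Proposition \ref{prp:con}, we may assume that $\omega<3/\sqrt{14}$. We apply the preceding notation to $t\xi$, where $0<t<\Tmax(\omega)$. Thus $L=t$ and $z=\omega t$.

If $z\le\pi/2$, then $V_+=0$ and Lemma \ref{lem:form} applies. Suppose that $z>\pi/2$. By Remark \ref{rem:max},
\begin{equation}\label{eq:z}
z\cot2z>h_0\cot h_0,\qquad h_0^2\coloneqq2z^2-t^2=z^2(2-\omega^{-2}).
\end{equation}
This inequality fails at $z=3\pi/4$, where $h_0^2<\pi^2/4$. Hence $z<3\pi/4$, and \eqref{eq:standing} holds. By \eqref{eq:S} and Lemma \ref{lem:form}, it suffices to prove that
$$S(\theta)<\Delta(\theta)\coloneqq\theta\cot2\theta-\theta\cot\theta=-\frac\theta{\sin2\theta}\qquad\text{for }\frac\pi2<\theta\le z.$$
For $\theta=z$, this is \eqref{eq:z}. The function $S$ is nondecreasing, and $\Delta'$ has the sign of the increasing function $1-2\theta\cot2\theta$. This settles the case $z\cot2z\ge\frac12$.

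Otherwise $h_0\cot h_0<\frac12$. Since $h\cot h>0.54$ at $h^2=\pi^2/8$, we get $h_0^2>\pi^2/8$, and therefore $t^2=2z^2-h_0^2<\pi^2$. Thus \eqref{eq:h} applies. As $t<\Tmax(\omega)\le\Tmax(\theta/t)$, Remark \ref{rem:max} gives the required inequality.
\end{proof}

\subsection{Complex Groups}\label{subsec:cx}

In this subsection, $\fg$ is complex simple and $c=1$. Under the isomorphism $\fg_\CC\cong\fg\oplus\bar\fg$, an element $\eta\in\fk\cup\fp$ has two components of norm $|\eta|/\sqrt2$. Therefore,
\begin{equation}\label{eq:adcx}
\|\ad\eta\|_{\mathrm{op}}\le\sqrt2\,|\eta|\qquad\text{for }\eta\in\fk\cup\fp.
\end{equation}
We shall see that the conjugate radius is attained when $P$ and $Z$ commute. For $\pi<a<2\pi$ and $b\ge0$, put
$$\mu_n^\pm\coloneqq\Big(s_n\mp a+\frac{b^2}{s_n\mp a}\Big)^{-1}.$$
By \eqref{eq:Phi},
\begin{equation}\label{eq:Psi}
\Psi(a,b)\coloneqq\RE\Phi(b+ia)=\frac{b\sinh b+a\sin a}{2(\cosh b-\cos a)}=1+\sum_{n\ge1}\big(2-s_n\mu_n^+-s_n\mu_n^-\big).
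\end{equation}
In terms of the function $E$ of \eqref{eq:rho},
\begin{equation}\label{eq:E}
\frac a2\cot a-\Psi(a,b)=\frac{a\,(1-E(a,b))}{2|\sin a|(\cosh b-\cos a)}.
\end{equation}
Since $E(\frac{3\pi}2,\frac74)>1.03$, we have
\begin{equation}\label{eq:rhobound}
2\rho^2\le\frac{9\pi^2}4+\frac{49}{16}<25.3.
\end{equation}

\begin{lemma}\label{lem:cx}
Suppose that $a>\pi$, $\|D\|_{\mathrm{op}}\le a$, $\|B\|_{\mathrm{op}}\le b$, and $a^2+b^2<4\pi^2$. Then every unit vector $y\in V_+$ satisfies
$$\langle\Phi_\fk y,y\rangle\le\Psi(a,b)+C\big(a-\langle|D|y,y\rangle\big),\qquad C\coloneqq\sum_{n\ge1}s_n\big((\mu_n^+)^2-(\mu_n^-)^2\big).$$
If, moreover, $b\ge1.2$ and $a^2+b^2\le5.2^2$, then $C<1.6$.
\end{lemma}

\begin{proof}
Fix $n$, and abbreviate $s=s_n$, $\mu_\pm=\mu_n^\pm$, $M^\pm=M_n^\pm$, and $x=\langle|D|y,y\rangle$. Since $a^2+b^2<s^2$, we have $\mu_+\ge\mu_-$. Write $y=y_1+y_2$, where $y_1$ and $y_2$ lie in the positive and negative spectral subspaces of $D$. Consider the test vectors
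$$v_+=\mu_+y_1+\mu_-y_2,\qquad v_-=\mu_-y_1+\mu_+y_2.$$
They satisfy
$$\sum_\pm\langle(s\mp D)v_\pm,v_\pm\rangle=\mu_+^2(s-x)+\mu_-^2(s+x).$$
The mixed terms cancel in the difference
\begin{align*}
\langle DBv_+,Bv_+\rangle-\langle DBv_-,Bv_-\rangle&=(\mu_+^2-\mu_-^2)\big(\langle DBy_1,By_1\rangle-\langle DBy_2,By_2\rangle\big)\\
&\le(\mu_+^2-\mu_-^2)ab^2.
\end{align*}
Using $(s\mp D)^{-1}\le(s\pm D)/(s^2-a^2)$ and $|v_+|^2+|v_-|^2=\mu_+^2+\mu_-^2$, we deduce that
$$\sum_\pm\langle(s\mp D)^{-1}Bv_\pm,Bv_\pm\rangle\le b^2\Big(\frac{\mu_+^2}{s-a}+\frac{\mu_-^2}{s+a}\Big).$$
By the definition of $\mu_\pm$, it follows that
$$\sum_\pm\langle M^\pm v_\pm,v_\pm\rangle\le\mu_++\mu_-+(\mu_+^2-\mu_-^2)(a-x).$$
Every positive definite $M$ satisfies $\langle M^{-1}y,y\rangle\ge2\RE\langle y,v\rangle-\langle Mv,v\rangle$ for all $v$. Since $v_++v_-=(\mu_++\mu_-)y$, we obtain
$$\sum_\pm\langle(M^\pm)^{-1}y,y\rangle\ge\mu_++\mu_--(\mu_+^2-\mu_-^2)(a-x).$$
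The first assertion now follows from \eqref{eq:schur} and \eqref{eq:Psi}.

For the second, $\mu_1^+\le1/(2b)$, so the first term of $C$ is at most $2\pi/2.4^2<1.1$. Put $a_0=5.2$. From $b^2\le(a_0-a)(a_0+a)$ we get $\mu_n^-\ge(s_n+a_0)^{-1}$, while $\mu_n^+\le(s_n-a_0)^{-1}$. The remaining terms of $C$ therefore add up to at most
\[
\sum_{n\ge2}\frac{4a_0s_n^2}{(s_n^2-a_0^2)^2}\le\frac{a_0}{\pi^2}\Big(1-\frac{a_0^2}{16\pi^2}\Big)^{-2}\Big(\frac{\pi^2}6-1\Big)<0.5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:con}]
The critical set of $\Exp$ is closed, so the first two assertions follow from Proposition \ref{prp:con}. Let $\fg$ be complex simple and $c=1$.

\textbf{Lower bound.} Suppose that $L<\rho$, and put
$$a=\sqrt2\,z,\qquad b=\max\{\sqrt2\,p,\ 1.2\}.$$
By \eqref{eq:adcx} and \eqref{eq:rhobound}, we have $\|D\|_{\mathrm{op}}\le a<5.03$, $\|B\|_{\mathrm{op}}\le b$, and $a^2+b^2<5.2^2$. In particular, \eqref{eq:standing} holds. If $a\le\pi$, then $V_+=0$. We may thus assume that $a>\pi$.

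We claim that $E(a,b)<1$. If $b=\sqrt2\,p$, this follows from the definition of $\rho$. If $b=1.2$, then $\cosh b<1.82$ and $b\sinh b<1.82$. For $a\le3\pi/2$ this gives $E<1.82/\pi<1$. For $3\pi/2\le a<5.03$ we have $\cos a<0.32$, and so $E<1.82\,(0.32+1/4.7)<1$.

Next, the function $g(x)=\frac x2\cot x$ satisfies
$$-g'(x)=\frac{x-\sin x\cos x}{2\sin^2x}>1.7\qquad\text{for }\pi<x<2\pi.$$
Indeed, the numerator is increasing, so the quotient is at least $\pi$ for $x\le5\pi/4$, and at least $\frac12(\frac{5\pi}4-\frac12)$ for $x\ge5\pi/4$. On $V_+$, it follows that
$$\Theta\cot(2\Theta)=g(|D|)\ge g(a)+1.7\,(a-|D|).$$
Lemma \ref{lem:cx} and \eqref{eq:E} now give $H(y,y)\ge g(a)-\Psi(a,b)>0$ for every unit vector $y\in V_+$. By Lemma \ref{lem:form}, $d\Exp|_\xi$ is invertible.

\textbf{Upper bound.} Let $(a,b)$ realize the minimum in \eqref{eq:rho}. Since $E(\pi,\cdot)<0$, inequality \eqref{eq:rhobound} gives $\pi<a<2\pi$, and minimality then gives $E(a,b)=1$. Let $\alpha$ be a long root of the complex algebra $\fg$, relative to a $\sigma$-stable Cartan subalgebra, and let $\alpha^\vee\in\fp$ be its coroot. Then $|\alpha^\vee|^2=2$. Take
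$$P=\frac b2\alpha^\vee,\qquad Z=\frac{ia}2\alpha^\vee,$$
where $i$ denotes the complex structure of $\fg$. Thus $L=\rho$, and \eqref{eq:standing} holds.

On the complexification of the real subspace $\fg_\alpha\oplus\fg_{-\alpha}$, the operators $B$ and $D$ commute, with $B^2=b^2$ and $D^2=a^2$. Let $y\ne0$ lie in the intersection of $\fg_\alpha\oplus\fg_{-\alpha}$ with $\fk$. Formulas \eqref{eq:schur}, \eqref{eq:Psi}, and \eqref{eq:E} give
$$\Phi_\fk y=\Psi(a,b)y=g(a)y=\Theta\cot(2\Theta)y.$$
By Lemma \ref{lem:form}, $d\Exp|_\xi$ is singular.
\end{proof}

\section{Global Study}\label{sec:glo}

We now turn to geodesic loops. In Subsection \ref{subsec:int}, we attach an integer to each loop that leaves $K$, and we bound the holonomy of the loop. In Subsection \ref{subsec:short}, we use these two constraints to prove Theorem \ref{thm:loop}. Throughout this section,
\begin{equation}\label{eq:loop}
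\Exp(\xi)=e^Ae^X=\Id\qquad\text{and}\qquad P\ne0.
\end{equation}

\subsection{Two Constraints on a Loop}\label{subsec:int}

Let $\fa$ be the subalgebra of $\fg$ generated by $P$ and $Z$. It is stable under $\sigma$, and hence reductive.

\begin{lemma}\label{lem:int}
The automorphism $\Ad(e^X)$ is the identity on $\fa$. The operator norm of $\ad X$ on $\fa$ equals $2\pi j$ for an integer $j$ with $\lambda j>1$. In particular,
\begin{equation}\label{eq:j}
|X|\ge\pi j,\qquad z>\pi,\qquad z^2/c\ge\pi^2j^2\lambda(1-\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The automorphism $\Ad(e^X)=\Ad(e^{-A})$ fixes $X$ and $A$, so it fixes $\fa$ pointwise. Thus $\ad X$ and $\ad A$ are diagonalizable on $\fa_\CC$, with eigenvalues in $2\pi i\mathbb Z$. This defines $j$, and $D$ has norm $2\pi\lambda j$ on $\fa_\CC$.

If $[P,Z]=0$, then \eqref{eq:loop} reads $e^Pe^W=\Id$, and the polar decomposition gives $P=0$. Hence $\ad A$ is nonzero on $\fa$. There are then a unit vector $v\in\fa_\CC$ and a real number $\beta$ with $|\beta|\ge2\pi$ such that
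$$(B+iD)v=i\beta v.$$
Taking the inner product with $v$ gives $\beta=\langle Dv,v\rangle$.

Suppose that $\lambda j\le1$. Then $|\langle Dv,v\rangle|$ is at least the norm of $D$ on $\fa_\CC$. This forces $Dv=\beta v$, and therefore $Bv=0$. The line $\CC v$ is thus invariant under $\ad P$ and $\ad Z$, so it is an ideal of $\fa_\CC$. A one-dimensional ideal of a reductive Lie algebra is central, which contradicts $\beta\ne0$.

Finally, \eqref{eq:j} follows from \eqref{eq:ad}, $z=\lambda|X|$, and $\lambda/c=1-\lambda$.
\end{proof}

\begin{lemma}\label{lem:hol}
There is $N\in\fk$ such that
$$e^N=e^W,\qquad[N,W]=0,\qquad|N|\le\sqrt{p^2+\pi^2}-\pi.$$
\end{lemma}

\begin{proof}
The curve $\eta(t)=e^{tA}e^{tZ}$ satisfies $\eta^{-1}\dot\eta=\Ad(e^{-tZ})P$, so it is horizontal with speed $p$. By \eqref{eq:loop}, it ends at $e^{Z-X}=e^{-W}\in K$. Lemma \ref{lem:iso} bounds the distance in $K$ from $\Id$ to $e^{\pm W}$. The metric on $K$ is bi-invariant, so this distance is realized by a one-parameter subgroup. We obtain $N$ with $e^N=e^W$ and the required bound.

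Both $N$ and $W$ belong to the Lie algebra of the centralizer of $e^W$ in $K$. This algebra carries an invariant inner product, so its maximal abelian subalgebras are conjugate. Conjugating $N$ by an element of the centralizer, we may arrange that $[N,W]=0$.
\end{proof}

\subsection{The Shortest Loops}\label{subsec:short}

\begin{Prop}\label{prp:loop}
Suppose that $c\le1$ or $\ell\ge2\pi$. Then $L\ge2R(c)$. If $\frac12<c\le1$ and $L=2R(c)$, then $j=3$, $|X|=3\pi$, and $p^2=(9\lambda^2-1)\pi^2$.
\end{Prop}

\begin{proof}
We distinguish three ranges of the weight.

\textbf{Case 1: $c\le\frac12$.} By \eqref{eq:j}, $L^2>\pi^2/c\ge4\pi^2c=4R(c)^2$.

\textbf{Case 2: $\frac12<c\le1$.} Here $\frac13<\lambda\le\frac12$, so $j\ge3$. If $j\ge4$, then
$$L^2>16\pi^2\lambda(1-\lambda)>\frac{32}9\pi^2>\frac72\pi^2\ge4R(c)^2.$$
Suppose that $j=3$. Since $W=(1-\lambda)X$, the operator $\Ad(e^W)$ has the eigenvalue $e^{6\pi i\lambda}$, whose principal argument is $6\pi\lambda-2\pi\in(0,\pi]$. As $\Ad(e^W)=\Ad(e^N)$, inequality \eqref{eq:ad} gives $2|N|\ge6\pi\lambda-2\pi$. By Lemma \ref{lem:hol}, $p^2\ge(9\lambda^2-1)\pi^2$. Together with \eqref{eq:j}, this yields
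$$L^2\ge9\pi^2\lambda(1-\lambda)+(9\lambda^2-1)\pi^2=(9\lambda-1)\pi^2=4R(c)^2.$$
Equality requires $|X|=3\pi$ and $p^2=(9\lambda^2-1)\pi^2$.

\textbf{Case 3: $c>1$ and $\ell\ge2\pi$.} Put $\kappa=|W|$. By Lemma \ref{lem:hol}, $e^{W-N}=\Id$. If $W\ne N$, then $\kappa+|N|\ge2\pi$, and hence
$$\frac\kappa2+\sqrt{\frac{p^2}4+\frac{\pi^2}4}\ge\frac{3\pi}2.$$
Lemma \ref{lem:num}, applied to $\kappa/2$ and $p/2$, gives $L/2\ge R(c)$.

If $W=N$, then $p^2\ge\kappa^2+2\pi\kappa$. Moreover, $j\ge2$, so $(1+c)\kappa=|X|\ge2\pi$. Therefore,
\[
L^2\ge(1+c)\kappa^2+2\pi\kappa\ge\frac{8\pi^2}{1+c}>\frac{4\pi^2}c\ge4R(c)^2.\qedhere
\]
\end{proof}

\begin{Remark}\label{rem:scale}
The proof of Proposition \ref{prp:loop} uses the normalization of $Q$ only through inequality \eqref{eq:ad} for $\eta\in\fk\cup\fp$. If $\fg$ is complex simple, then \eqref{eq:adcx} allows us to replace $Q$ with $Q/2$. For $c=1$, every loop with $P\ne0$ in a complex simple group therefore has length at least $2\sqrt2\,R(1)=\pi\sqrt7$.
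\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:loop}]
It remains to treat the case of equality. By Proposition \ref{prp:loop}, $\|\ad X\|_{\mathrm{op}}=6\pi=2|X|$. Lemma \ref{lem:root} shows that $X$ is proportional to the coroot of a root $\alpha$ of $\fg_\CC$. The eigenspaces of $\ad X$ for $\pm6\pi i$ are the root spaces of $\pm\alpha$, and the other eigenvalues belong to $\{0,\pm3\pi i\}$.

These two root spaces, together with $X$, span the complexification of a $\sigma$-stable three-dimensional simple subalgebra $\fs\subset\fg$. By Lemma \ref{lem:int}, $P$ is fixed by $\Ad(e^X)$, so it has no component in the eigenspaces for $\pm3\pi i$. We may thus write
$$P=P_0+P_1,\qquad P_1\in\fs\cap\fp,\qquad P_0\in\fp,\qquad[P_0,X]=0.$$
Let $v_{\pm\alpha}$ be root vectors. Since the eigenvalues $\pm6\pi i$ are simple, $\ad P_0$ preserves each line $\CC v_{\pm\alpha}$. It acts on them by zero, because $Q(P_0,[v_\alpha,v_{-\alpha}])$ is a multiple of $Q(P_0,X)=0$. Hence $P_0$ commutes with $\fs$.

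The polar decomposition in the connected subgroup with Lie algebra $\fs$ gives $e^{P_1-Z}e^X=e^Yk$, with $Y\in\fs\cap\fp$ and $k\in K$. Then \eqref{eq:loop} becomes $e^{P_0+Y}k=\Id$, so $P_0=-Y$ is a central element of $\fs$. It follows that $P_0=0$.

Consequently, $\fs$ contains $P\neq 0$ and is noncompact. There is an isomorphism $\iota\colon\sla\to\fs$ that carries $\eta\mapsto-\eta^\T$ to $\sigma$. After an orthogonal conjugation of $\sla$, the vectors $X$ and $P$ are positive multiples of $\iota(\xi_3)$ and $\iota(\xi_1)$. The eigenvalues of $\ad X$ on $\fs$ show that $X=3\pi\iota(\xi_3)$. Thus $|\iota(\xi_3)|=1$, and $\iota$ is standard. Formula \eqref{eq:short} follows from the value of $p$ and $W=(1-\lambda)X$.
\end{proof}

\begin{Remark}
Some hypothesis on $\ell$ is needed when $c>1$. In $\mathrm{PSL}_2(\R)$, where $\ell=\pi$, take $X=2\pi\xi_3$ and $P=\pi\sqrt{4\lambda^2-1}\,\xi_1$. This gives a loop of length $\pi\sqrt{4\lambda-1}$. For $c$ slightly greater than $1$, it is shorter than both $\sqrt c\,\ell$ and $2R(c)$.
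\end{Remark}

\section{Topological Study}\label{sec:top}

The conjugate radius depends only on the Lie algebra, whereas the loops depend on the global form of the group. Subsection \ref{subsec:kling} records what we need about this dependence. Subsection \ref{subsec:proofs} completes the proofs.

\subsection{Klingenberg's Lemma and the Global Form of the Group}\label{subsec:kling}

We use the following classical result; see \cite[Chapter 13, Proposition 2.12]{doCarmo}.

\begin{backgroundtheorem}
Let $x$ be a point of a complete Riemannian manifold, and let $x'$ be a point of its cut locus nearest to $x$. Either $x'$ is conjugate to $x$ along a minimizing geodesic, or there are exactly two minimizing geodesics from $x$ to $x'$, and they form a geodesic loop based at $x$.
\end{backgroundtheorem}

A geodesic does not minimize beyond a conjugate point or beyond the midpoint of a loop. Since left-invariant metrics are complete, we obtain
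\begin{equation}\label{eq:kling}
\inj(G)=\min\Big\{\con(G),\ \frac{\sqrt c\,\ell}2,\ \frac12\inf\{\|\xi\|\colon\Exp(\xi)=\Id,\ \xi\notin\fk\}\Big\}.
\end{equation}

\begin{lemma}\label{lem:upper}
If $G$ is linear, then every standard embedding integrates to a homomorphism $\SLg\to G$. If such an embedding exists, then $\inj(G)\le R(c)$.
\end{lemma}

\begin{proof}
Every finite-dimensional representation of $\sla$ integrates to $\SLg$, because $\mathrm{SL}_2(\CC)$ is simply connected. This proves the first assertion. We identify $\sla$ with its image and exhibit three vectors.

First, $\xi=2\pi\xi_3$ defines a loop of length $2\pi\sqrt c$. Second, let $c\ge\frac12$, and let $\xi$ be given by \eqref{eq:short}. As $2\times2$ matrices, $X=3\pi\xi_3$ and $A^2=-\pi^2\Id$, so $e^A=e^X=-\Id$. Thus $\xi$ defines a loop of length $\pi\sqrt{9\lambda-1}$. Third, let $P=0$ and $Z=\pi\xi_3$. Then $\ad A$ has the eigenvalues $\pm2\pi i$ on the span of $\xi_1$ and $\xi_2$, so $\zeta=\xi_1$ solves \eqref{eq:ker}. Hence $\con(G)\le\pi/\sqrt c$. The conclusion follows from \eqref{eq:kling}.
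\end{proof}

\begin{lemma}\label{lem:sc}
If $G$ is algebraically simply connected, then $G$ is linear and $\ell\ge2\pi$. If, in addition, $\fg$ is complex simple, then $\ell\ge2\sqrt2\,\pi$.
\end{lemma}

\begin{proof}
Connected complex semisimple groups are linear, and hence so is $G$. The group $K$ lies in the simply connected compact group with Lie algebra $\fu$. On a maximal abelian subalgebra of $\fu$, the kernel of the exponential is $2\pi i$ times the coroot lattice. The shortest nonzero vectors of this lattice are coroots, and the coroot of $\alpha$ has length $2/|\alpha|\ge1$. Thus $\ell\ge2\pi$. In the complex case, an element of $\fk$ has components of equal norm in the two simple ideals of $\fu$, and the same bound applies to each component.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Its Corollaries}\label{subsec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
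The inequality in (1) follows from \eqref{eq:kling} and Theorems \ref{thm:con} and \ref{thm:loop}. Since $\inj(G)\le\sqrt c\,\ell/2$, it is an equality when $\sqrt c\,\ell\le2R(c)$. The other case of equality follows from Lemma \ref{lem:upper}.

In (2), Theorem \ref{thm:con} gives $\con(G)=\rho$. By Remark \ref{rem:scale} and \eqref{eq:rhobound}, the last term in \eqref{eq:kling} is at least $\pi\sqrt7/2>\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:list}]
By Lemma \ref{lem:sc} and \eqref{eq:Rfacts}, $\sqrt c\,\ell/2\ge R(c)$. Theorem \ref{thm:main} gives $\inj(G)\ge R(c)$, with equality if there is a standard embedding.

Suppose that $\fg$ is noncompact and $\fg_\CC$ is simple. The maximum of $\|\ad\eta\|_{\mathrm{op}}$ over the unit vectors $\eta\in\fp$ is computed in \cite[Theorem 4.5]{AWW}. In our normalization, it equals $\sqrt2$ for the algebras \eqref{eq:five} and $2$ for all the others. By Lemma \ref{lem:std}, the latter are exactly those that admit a standard embedding.

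In the complex case, $\ell/2\ge\sqrt2\,\pi>\rho$, so $\inj(G)=\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:near}]
For $c=1$, the loop \eqref{eq:short} in $\SLg$ has midpoint
$$e^{A/2}e^{X/2}=\Big(\frac{\sqrt5}2\xi_1-\frac32\xi_3\Big)(-\xi_3)=-\frac32\Id+\frac{\sqrt5}2\xi_2.$$
This matrix is symmetric, with trace $-3$ and determinant $1$. It is therefore conjugate under $\mathrm{SO}(2)$ to the matrix in the statement. Composing a standard embedding with such a conjugation gives another standard embedding. Thus the points in the statement are exactly the midpoints of the loops \eqref{eq:short}. Since $\inj(G)\ge R(1)$, both halves of such a loop are minimizing, and its midpoint is a cut point at distance $R(1)$.

Conversely, a cut point at distance $R(1)$ is a nearest one. By Theorem \ref{thm:con}, it is not conjugate to $\Id$ along any minimizing geodesic. Klingenberg's lemma shows that exactly two minimizing geodesics reach it, and that they form a loop of length $2R(1)$. As $2R(1)<2\pi\le\ell$, the initial velocity of this loop is not in $\fk$. By Theorem \ref{thm:loop}, it has the form \eqref{eq:short}.

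If there is no standard embedding, there is thus no cut point at distance $R(1)$ or less. The cut locus is closed, so $\inj(G)>R(1)$.
\end{proof}

\end{document}
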